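\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{EF(X) Orientations: Tight Bounds on Charity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical model of fair division, agents are vertices, goods are edges, and an orientation gives every good to one of its endpoints. Orientations that are envy-free (EF), or envy-free up to any good (EFX), need not exist. Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis~\cite{KNPSV} introduced the problem of donating as few edges as possible to obtain one, and noted that half of the edges suffice for EFX in simple graphs. We determine the worst-case number of donated edges up to constant factors.

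Consider a loopless multigraph with $n$ vertices, $m$ edges, multiplicity at most $\mu$, and arbitrary monotone valuations. We compute in polynomial time an EFX orientation that donates at most $7m^{1/3}(\mu n)^{2/3}$ edges. For $m\ge\mu n$ this is optimal up to a constant, even for symmetric additive valuations. In particular, the answer for simple graphs is $\Theta(n^{4/3})$. For additive integer weights at most $W$, the worst case is $\Theta(\min\{m,\,m^{1/3}(\mu n)^{2/3},\,n\log 2W\})$ for EFX and $\Theta(\min\{m,\,n\log 2W\})$ for EF. For every fixed $\delta>0$, it is NP-hard to distinguish simple instances that need no donation for EFX from those that need $n^{4/3-\delta}$. Finally, for linear hypergraphs with edge sizes between $2$ and a fixed $r\ge3$, the worst case for EFX is $n^{2-2/r}$ up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Indivisible goods cannot always be divided without envy, so much of fair division concerns relaxations of envy-freeness (EF). One of the strongest is envy-freeness up to any good (EFX)~\cite{CKMPSW}. For monotone valuations even EFX can be unattainable~\cite{Akrami}. The failure is cheap to repair, however: with $n$ agents, it suffices to donate fewer than $n$ goods to \emph{charity}~\cite{CKMS}.

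Christodoulou, Fiat, Koutsoupias and Sgouritsa~\cite{CFKS} proposed a model in which the agents are the vertices of a graph and each good is an edge that matters only to its endpoints. The natural allocations in this model are \emph{orientations}, which give each good to an endpoint. EFX orientations already fail to exist on $K_4$, and a long line of work has studied when they exist and how hard it is to find them.

Much less is known about how badly they can fail. Kanellopoulos et al.~\cite{KNPSV} defined the minimum-charity problems for EF and EFX orientations and gave algorithms for them on restricted instances. They also noted that, for EFX in a simple graph with $m$ edges, it suffices to donate the at most $m/2$ edges outside a maximum cut. We know of no better general bound. Disjoint copies of $K_4$ give only a linear lower bound, which leaves everything between $n$ and $n^2$ possible. In this work we close the gap, for simple graphs and for multigraphs.

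\subsection{Related Work}

\paragraph{Allocations.}
When goods may go to agents who have no use for them, complete EFX allocations exist in simple graphs~\cite{CFKS}, in multigraphs with cancelable valuations~\cite{AAMMS}, and in hypergraphs of girth at least four~\cite{LSS}. These proofs build a partial orientation and then hand the remaining edges to other agents.

\paragraph{Orientations.}
Deciding whether an EFX orientation exists is NP-complete~\cite{CFKS}, even under severe restrictions on the graph~\cite{BGRS,DEGK,KNPSV}. Zeng and Mehta~\cite{ZM} proved that simple bipartite graphs have one for all valuations, and that every simple graph with this property is $3$-colorable. Zeng~\cite{Zeng} characterized these graphs. Existence fails in bipartite multigraphs~\cite{ADKMR}, and it fails in simple graphs even for envy-freeness up to any $k$ goods~\cite{FKW}. The complexity of EF orientations is studied in~\cite{KNPSV}.

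\paragraph{Charity.}
EFX with charity goes back to Caragiannis, Gravin and Huang~\cite{CGH}. The bound of $n-1$ donated goods is due to Chaudhury, Kavitha, Mehlhorn and Sgouritsa~\cite{CKMS}. Their allocations need not be orientations, and our lower bound shows that no linear bound holds for orientations. Boehmer et al.~\cite{BBHKL} study the complexity of removing envy from a given allocation by donation. For orientations, the minimum charity can be computed in polynomial time for EF with binary weights, and for EF and EFX with bounded treewidth and polynomially bounded weights~\cite{KNPSV}.

\subsection{Our Contributions}

Our main result is Theorem~\ref{thm:main}. For monotone valuations on a multigraph of multiplicity at most $\mu$, it finds in polynomial time an EFX orientation that donates at most $7m^{1/3}(\mu n)^{2/3}$ edges. Thus the donated fraction tends to zero whenever the ratio of the average degree to the multiplicity grows. Theorem~\ref{thm:efxlower} gives a matching lower bound for $m\ge\mu n$.

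Two natural approaches cannot give such a bound. One is to keep a subgraph that has an EFX orientation for all valuations. In $K_n$ such a subgraph is $3$-colorable~\cite{ZM}, so $\Omega(n^2)$ edges are lost. The other is to maintain that nobody prefers a donated good to their own bundle, as in~\cite{CKMS,CFKS}. Take $K_n$ with weight $1$ on a perfect matching and weight $0$ elsewhere. This invariant forces us to orient the matching, and then the $\binom{n/2}{2}$ edges between the envied vertices are lost. It is much cheaper to donate the matching.

Our algorithm balances these two kinds of loss. It samples a $p$-fraction of the vertices and allows only these to be envied. The edges among them cost about $p^2m$. Keeping all other vertices unenvied costs $O(\mu n/p)$.

In Section~\ref{sec:ef} we treat additive integer weights at most $W$. We show that $O(n\log 2W)$ donations give exact envy-freeness, regardless of the number of edges and their multiplicity. With our lower bounds, this determines the worst case of both problems of~\cite{KNPSV} in terms of $n,m,\mu$ and $W$; see Table~\ref{tab}.

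In Section~\ref{sec:hard} we prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves our EFX guarantee for simple graphs by more than a constant factor, even on instances that have a complete EFX orientation. In Section~\ref{sec:hyper} we find the right exponent for linear hypergraphs of every fixed rank, through a connection with bootstrap percolation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
 & \textbf{Worst-case charity} & \textbf{Conditions}\\
\hline
EFX & $\Theta(n^{4/3})$ & Simple graphs, monotone\\
EFX & $\Theta(\min\{m,\ m^{1/3}(\mu n)^{2/3}\})$ & Multigraphs, monotone\\
EFX & $\Theta(\min\{m,\ m^{1/3}(\mu n)^{2/3},\ n\log 2W\})$ & Multigraphs, additive, weights $\le W$\\
EF & $\Theta(\min\{m,\ n\log 2W\})$ & Multigraphs, additive, weights $\le W$\\
EFX & $n^{2-2/r}$ up to polylogarithmic factors & Linear hypergraphs, monotone,\\
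 & & edge sizes in $[2,r]$, fixed $r\ge3$\\
\hline
\end{tabular}
\caption{Our bounds, for $n\ge8$ and $6\le m\le\mu\binom n2$. Every lower bound uses symmetric additive valuations.}
\label{tab}
\end{table}

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$. Graphs may have parallel edges but have no loops. In a graph $G=(V,E)$ with $n$ vertices and $m$ edges, $E_u$ is the set of edges at $u$, and $E_{uw}=E_u\cap E_w$ for $u\ne w$. A \emph{pair} $uw$ consists of two adjacent vertices; the pairs are the edges of the underlying simple graph. Let $\mu_u=\max_{w\neq u}|E_{uw}|$. The \emph{multiplicity} of $G$ is $\max_u\mu_u$. The statement marked $(\star)$ is proved in the appendix.

\subsection{Model and Problem Definitions}

An instance consists of $G$ and a monotone valuation $v_u\colon2^E\to\mathbb R_{\ge0}$ for every vertex $u$, with $v_u(\varnothing)=0$ and $v_u(S)=v_u(S\cap E_u)$. Algorithms access general valuations through value queries.

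An instance is \emph{additive} if $v_u(S)=\sum_{e\in S}v_u(e)$ for nonnegative integer \emph{weights} $v_u(e)$. It is \emph{symmetric} if, in addition, the endpoints of each edge give it the same weight. We use $W\ge1$ for an integer upper bound on the weights and put
\[
L=\log 2W .
\]

A \emph{partial orientation} is a family of disjoint bundles $X_u\subseteq E_u$. Edges in some bundle are \emph{oriented}, and the others are \emph{donated}.

\begin{definition}[Fair orientations]
Vertex $u$ \emph{envies} $w$ if $v_u(X_u)<v_u(X_w)$. It \emph{strongly envies} $w$ if $v_u(X_u)<v_u(X_w\setminus\{e\})$ for some $e\in X_w$. A partial orientation is \emph{EF} if there is no envy, and \emph{EFX} if there is no strong envy.
\end{definition}

\begin{definition}[Charity~\cite{KNPSV}]
The \emph{EF charity} of an instance is the least number of edges donated by a partial EF orientation. The \emph{EFX charity} is defined in the same way.
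\end{definition}

As in~\cite{KNPSV}, agents may prefer donated edges to their own bundles. The EFX charity is at most the EF charity, which is at most $m$.

\section{EF Orientations}\label{sec:ef}

All instances in this section are additive. We begin with an observation that follows by adding inequalities.

\begin{observation}\label{obs:union}
The union of two partial EF orientations with disjoint sets of oriented edges is a partial EF orientation.
\end{observation}

\subsection{Upper Bounds for Bounded Weights}

By Observation~\ref{obs:union}, it is enough to find a nonempty partial EF orientation inside every large set of edges. We use the classical counting argument for equal subset sums (see~\cite{Erdos}), applied to all vertices at once.

\begin{theorem}\label{thm:efupper}
Every additive instance with weights at most $W$ has EF charity at most $n(L+\log L+2)\le3nL$.
\end{theorem}

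\begin{proof}
Let $D$ be the set of edges donated by an optimal partial EF orientation. Suppose that two distinct orientations $O,O'$ of all of $D$ satisfy $v_u(O_u)=v_u(O'_u)$ for every $u$. Let $F\neq\varnothing$ be the set of edges on which they differ, and put $Y_u=O_u\cap F$. Cancelling the common edges gives
\[
v_u(Y_u)=v_u(O'_u\cap F)=v_u\bigl((F\cap E_u)\setminus Y_u\bigr)\ge v_u(Y_w)\qquad\text{for all }w\ne u.
\]
So $Y$ is EF, and Observation~\ref{obs:union} contradicts optimality.

Hence the $2^{|D|}$ orientations of $D$ have distinct vectors of values. By the AM--GM inequality,
\[
2^{|D|}\le\prod_{u\in V}\bigl(1+W|D\cap E_u|\bigr)\le\bigl(1+2W|D|/n\bigr)^n.
\]
Thus $h(|D|/n)\le0$, where $h(y)=2^y-1-2Wy$. The function $h$ is convex and $h(0)=0$. For $y_0=L+\log L+2\le3L$ we have $h(y_0)\ge8WL-1-6WL>0$. Therefore $|D|/n<y_0$.
\end{proof}

This proof does not give an efficient algorithm. For simple graphs, a different argument does.

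\begin{theorem}\label{thm:efalgo}
For a simple additive instance with weights at most $W$, a partial EF orientation donating at most $3nL$ edges can be found in polynomial time.
\end{theorem}

\begin{proof}
Give each edge that has weight $0$ for some endpoint to the other endpoint. Split each vertex $u$ into nodes $(u,j)$, for $0\le j\le\lfloor\log W\rfloor$, and attach each remaining edge $e\in E_u$ to the node $(u,\lfloor\log v_u(e)\rfloor)$. Repeatedly delete a node of degree at most $3$ and donate its edges. There are at most $nL$ nodes, so at most $3nL$ edges are donated.

Using Euler tours, orient the surviving edges so that the in-degree and out-degree of every node differ by at most one. Each surviving node receives at least two edges. If $(u,j)$ is the surviving node of $u$ with the largest $j$, then $u$ receives value at least $2^{j+1}$. Any other bundle contains at most one edge of $E_u$, and that edge is worth less than $2^{j+1}$ to $u$. If no node of $u$ survives, all other bundles are worthless to $u$.
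\end{proof}

\subsection{Lower Bounds}

All our lower bounds for graphs use the following gadget. The treatment of its heaviest edges is the argument that Zeng and Mehta~\cite{ZM} use for binary weights. The additional weight levels make envy persist when edges are donated.

\begin{definition}[Cluster]
In a symmetric instance, a set $K$ of vertices is a \emph{cluster} if the edges leaving $K$ have weight $0$ and the edges inside $K$ satisfy the following conditions. Their weights are powers of two, those of the largest weight form a forest, and those of each other weight form a matching. A cluster is \emph{active} in a partial orientation if some edge inside it is oriented.
\end{definition}

\begin{lemma}\label{lem:cluster}
Every active cluster contains an envied vertex.
\end{lemma}

\begin{proof}
Let $2^j$ be the largest weight of an oriented edge inside the cluster. The oriented edges of this weight form a nonempty forest there. A tree has more vertices than edges, so some endpoint $u$ of these edges receives none of them. Then $u$ has value at most $\sum_{i<j}2^i<2^j$ and envies its neighbors in the forest.
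\end{proof}

For $k\ge2$ and $\nu\ge1$, define $C_{k,\nu}$ on the vertices $0,\dots,k-1$ as follows. Join every two vertices $i\ne j$ by $\nu$ edges, of weights $2^{\nu c},\dots,2^{\nu c+\nu-1}$, where $c=(i+j)\bmod k$. The weights at each vertex are distinct, so $C_{k,\nu}$ is a cluster. Its weights are at most $2^{\nu k-1}$.

Given a multiplicity bound $\mu$ and a real number $x\ge4$, we will choose
\begin{equation}\label{eq:knu}
(k,\nu)=
\begin{cases}
(2,\ \lfloor x/4\rfloor)&\text{if }x<4\mu,\\
(\lfloor x/(2\mu)\rfloor,\ \mu)&\text{if }x\ge4\mu.
\end{cases}
\end{equation}
In both cases $k\ge2$, $1\le\nu\le\mu$ and $x/4\le\nu k\le x/2$. In particular, if $x\le L$, then the weights of $C_{k,\nu}$ are at most $W$.

\begin{theorem}\label{thm:eflower}
Let $n\ge8$ and $6\le m\le\mu\binom n2$. Among additive instances with at most $n$ vertices, at most $m$ edges, multiplicity at most $\mu$ and weights at most $W$, the largest EF charity is $\Theta(\min\{m,nL\})$. The lower bound holds for symmetric instances.
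\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:efupper}. Put $x=\min\{m/n,L\}$. If $x<4$, take a matching of $\min\{\lfloor n/2\rfloor,m\}\ge nx/16$ edges of weight $1$. All of them must be donated.

Otherwise choose $k,\nu$ by~\eqref{eq:knu}. Since $x\le m/n\le\mu n$, we have $k\le n$. Take $\lfloor n/k\rfloor$ disjoint copies of $C_{k,\nu}$. The number of edges is at most $n\nu k/2\le m$ and at least $n\nu k/8\ge nx/32$. By Lemma~\ref{lem:cluster}, all of them must be donated.
\end{proof}

\begin{remark}
When $W\to\infty$ and $\log W=o(n)$, even the leading constant of Theorem~\ref{thm:efupper} is optimal. Let $\ell=\lfloor L\rfloor$, and in $K_{\ell,n-\ell}$ call the vertices of the first side $c_0,\dots,c_{\ell-1}$. Give weight $2^i$ to the edges at $c_i$. Suppose some edge is oriented, and let $2^i$ be the largest oriented weight. If $c_i$ receives nothing, it is envious. If it receives an edge, the other endpoint has value less than $2^i$ and is envious. So the EF charity is $\ell(n-\ell)=(1-o(1))\,n\log W$.
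\end{remark}

\section{EFX Orientations}

With unrestricted weights, $C_{n,1}$ shows that EF may require donating every edge of a complete graph. We now show that EFX behaves very differently.

\subsection{An Algorithm for Monotone Valuations}

\begin{theorem}[Main theorem]\label{thm:main}
For every multigraph with monotone valuations, a partial EFX orientation donating at most
\[
7\,m^{1/3}\Bigl(\sum_{u\in V}\mu_u\Bigr)^{2/3}
\]
edges can be found in deterministic polynomial time. For multiplicity at most $\mu$, this is at most $7m^{1/3}(\mu n)^{2/3}$.
\end{theorem}

Fix a set $R\subseteq V$ of \emph{seeds}; only seeds will be envied. A pair is \emph{crossing} if exactly one of its endpoints is a seed. Given thresholds $(\tau_u)_{u\in V}$, we say that $u$ \emph{wants} the pair $uw$ if $v_u(E_{uw})>\tau_u$.

The next lemma builds on the minimal envied subsets of Chaudhury et al.~\cite{CKMS}. Lianeas, Sgouritsa and Sotiriou~\cite{LSS} apply that rule to one class of parallel edges at a time, with priorities among the agents, in pseudo-polynomial time. We apply it only to crossing pairs. In such a pair only the non-seed may be envious, so we can restrict the rule to a single chain of subsets. This makes it polynomial.

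\begin{lemma}\label{lem:seeds}
For every $R\subseteq V$, we can compute in polynomial time a partial EFX orientation, thresholds $\tau_u$, and a set of crossing pairs, called \emph{used}, with the following properties.
\begin{enumerate}
\item[(i)] Each used pair is assigned to one of its endpoints, and each vertex is assigned at most one pair.
\item[(ii)] Every crossing pair wanted by one of its endpoints is used.
\item[(iii)] If an edge of $E_{uw}$ is donated, then $u,w\in R$, or $uw$ is used, or $uw$ is wanted by an endpoint outside $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Chains.} For each crossing pair $su$, with $s\in R$ and $u\notin R$, define a chain
\[
\varnothing=S_0\subset S_1\subset\dots\subset S_k=E_{su},\qquad k=|E_{su}|,
\]
from the top down: $S_{i-1}$ maximizes $v_u$ among the sets $S_i\setminus\{e\}$ with $e\in S_i$.

\textbf{Thresholds.} Each vertex $x$ holds a set $A_x$, initially empty, and we always put $\tau_x=v_x(A_x)$. A nonempty $A_x$ will belong to the chain of a crossing pair at $x$. That pair is then used and assigned to $x$, which gives~(i).

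While some unused crossing pair $su$ is wanted by an endpoint, take the least $i$ such that, in its chain,
\[
v_s(S_i)>\tau_s\quad\text{or}\quad v_u(S_i)>\tau_u.
\]
Such an $i$ exists, and $i\ge1$. If the first inequality holds, set $A_s:=S_i$. Otherwise set $A_u:=S_i$. The recipient releases its previous set, if it had one, and the pair of that set becomes unused.

Each step strictly increases one threshold and leaves the others unchanged. The threshold of $x$ can take at most $|E_x|+1$ values, so the loop stops after at most $2m$ steps. At that point~(ii) holds.

The sets $A_x$ are disjoint, since a set is only ever taken from an unused pair. For each crossing pair $su$ we have
\begin{align}
A_u\subseteq E_{su}&\ \Longrightarrow\ v_s(A_u)\le\tau_s,\label{eq:inv1}\\
A_s\subseteq E_{su}&\ \Longrightarrow\ v_u(A_s\setminus\{e\})\le\tau_u\ \text{ for all }e\in A_s.\label{eq:inv2}
\end{align}
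Indeed, \eqref{eq:inv1} holds when $u$ takes its set, because $s$ has priority. When $s$ takes $S_i$, the definition of the chain and the minimality of $i$ give $v_u(S_i\setminus\{e\})\le v_u(S_{i-1})\le\tau_u$. Both statements persist because thresholds never decrease.

\textbf{The orientation.} Give $A_x$ to each vertex $x$. For each unused crossing pair, give all its edges to the non-seed. For each pair of non-seeds that neither endpoint wants, give all its edges to either endpoint. Donate everything else. This gives~(iii).

Let $X$ be the result. By monotonicity, $v_x(X_x)\ge\tau_x$ for all $x$. If $w\notin R$ and $x\ne w$, then $X_w\cap E_x$ is empty, or equals $A_w$, or is the edge set of a pair that $x$ does not want. In each case $v_x(X_w)\le\tau_x$, using~\eqref{eq:inv1} in the second. So no non-seed is envied. A seed $s$ holds only $A_s$. If this set is nonempty, it matters to just one other vertex, which does not strongly envy $s$ by~\eqref{eq:inv2}. Hence $X$ is EFX.
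\end{proof}

Call a pair \emph{spoiled} if one of its edges is donated. The used pairs depend on $R$ in a complicated way, so we bound the number of spoiled pairs by a quantity that does not refer to them.

Let $q$ be a positive integer and $H$ a subgraph of the underlying simple graph. For $u\in V(H)$, list its neighbors in $H$ as $w_1,\dots,w_k$, in a fixed order of non-increasing $v_u(E_{uw_i})$. Define
\begin{align*}
Z_{H,u}&=\max_{0\le j\le k}\bigl(j-2q\,|R\cap\{w_1,\dots,w_j\}|\bigr),\\
\Phi_H(R)&=|\{uw\in E(H):u,w\in R\}|+(2q+1)|V(H)|+\sum_{u\in V(H)}Z_{H,u}.
\end{align*}

\begin{lemma}\label{lem:count}
For every $R$, the orientation of Lemma~\ref{lem:seeds} spoils at most $\Phi_H(R)$ pairs of $H$. If each vertex is a seed independently with probability $1/q$, then
\[
\mathbb E\,\Phi_H(R)\le|E(H)|/q^2+(4q+1)|V(H)|.
\]
\end{lemma}

\begin{proof}
By~(i), at most $|V(H)|$ pairs of $H$ are used. For $u\in V(H)\setminus R$, let $a_u$ be the number of used pairs of $H$ at $u$. Used pairs are crossing, so $\sum_u a_u\le|V(H)|$.

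The pairs of $H$ that $u$ wants form a prefix $uw_1,\dots,uw_j$ of its list. By~(ii), at most $a_u$ of $w_1,\dots,w_j$ are seeds, so $j\le Z_{H,u}+2qa_u$. Summing over $u$ and applying~(iii) proves the first statement.

For the second, it suffices to show $\mathbb E\,Z_{H,u}\le2q$. Put
\[
Y_j=\exp\bigl(j/(2q)-|R\cap\{w_1,\dots,w_j\}|\bigr).
\]
The ratios $Y_j/Y_{j-1}$ are independent, with mean $e^{1/(2q)}\bigl(1-(1-e^{-1})/q\bigr)\le1$. Thus $(Y_j)$ is a nonnegative supermartingale with $Y_0=1$. Its maximal inequality gives
\[
\Pr[Z_{H,u}\ge z]=\Pr\bigl[\max_jY_j\ge e^{z/(2q)}\bigr]\le e^{-z/(2q)}.
\]
Integrating over $z\ge0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $m\ge1$, and put $M=\sum_u\mu_u$ and $x=(m/M)^{1/3}$. We must donate at most $7Mx$ edges. If $x\le5/2$, then $m=Mx^3\le7Mx$ and we donate everything. Otherwise let $q=\lceil x\rceil$.

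For $i=1,\dots,m$, let $H_i$ have vertex set $\{u:\mu_u\ge i\}$ and edge set $\{uw:|E_{uw}|\ge i\}$. Then $\sum_i|V(H_i)|=M$ and $\sum_i|E(H_i)|=m$. A pair $uw$ lies in exactly $|E_{uw}|$ of these graphs, so the number of donated edges is at most $\Phi(R)=\sum_i\Phi_{H_i}(R)$. For random seeds, Lemma~\ref{lem:count} gives
\[
\mathbb E\,\Phi(R)\le m/q^2+(4q+1)M\le(5x+5)M\le7Mx.
\]

We find a set $R$ with $\Phi(R)\le7Mx$ by the method of conditional expectations. Only the terms $Z_{H,u}$ need comment. We have $Z_{H,u}=Z^{(1)}$, where $Z^{(k+1)}=0$ and
\[
Z^{(j)}=\max\bigl\{0,\ 1-2q\cdot\mathbf 1[w_j\in R]+Z^{(j+1)}\bigr\}.
\]
Each $Z^{(j+1)}$ is an integer in $[0,n]$ and is independent of the event $w_j\in R$. This remains true after we fix the status of any set of vertices. So the conditional distributions can be computed exactly by dynamic programming in polynomial time.
\end{proof}

\subsection{A Matching Lower Bound}

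Removing a worthless good does not reduce envy, which gives the following standard fact.

\begin{observation}\label{obs:zero}
In a partial EFX orientation of a symmetric instance, no envied vertex receives an edge of weight $0$. Hence every such edge between two envied vertices is donated.
\end{observation}

A \emph{block} $B_{k,\nu}$ consists of $k^2$ copies of $C_{k,\nu}$, with $\nu$ edges of weight $0$ between every two vertices in different copies. It has $k^3$ vertices and at most $\nu k^6/2$ edges.

\begin{lemma}\label{lem:block}
The EFX charity of $B_{k,\nu}$ is at least $\nu k^4/16$.
\end{lemma}

\begin{proof}
Suppose that $a$ copies are active in a partial EFX orientation. If $a\le k^2/2$, the other copies contain at least $\frac{k^2}2\,\nu\binom k2\ge\nu k^4/8$ donated edges. Otherwise $a\ge2$, and Lemma~\ref{lem:cluster} gives $a$ envied vertices in distinct copies. By Observation~\ref{obs:zero}, the $\nu\binom a2\ge\nu a^2/4\ge\nu k^4/16$ edges between them are donated.
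\end{proof}

\begin{theorem}\label{thm:efxlower}
Let $n\ge8$ and $6\le m\le\mu\binom n2$. Among additive instances with at most $n$ vertices, at most $m$ edges, multiplicity at most $\mu$ and weights at most $W$, the largest EFX charity is
\[
\Theta\bigl(\min\{m,\ m^{1/3}(\mu n)^{2/3},\ n\log 2W\}\bigr).
\]
The constants are absolute, and the lower bound holds for symmetric instances.
\end{theorem}

\begin{proof}
The upper bound follows from Theorems~\ref{thm:efupper} and~\ref{thm:main}. Put $x=\min\{m/n,(\mu^2m/n)^{1/3},L\}$. We construct an instance with EFX charity at least $nx/128$.

If $x<4$, we use the example of~\cite{CFKS}: a $K_4$ with weight $1$ on a perfect matching and weight $0$ elsewhere. It needs a donation, by Lemma~\ref{lem:cluster} and Observation~\ref{obs:zero}. Take $\lfloor\min\{n/4,m/6\}\rfloor\ge nx/32$ disjoint copies.

Otherwise choose $k,\nu$ by~\eqref{eq:knu}. We claim that $k^3\le n$ and $\nu k^3\le2m/n$. In the first case of~\eqref{eq:knu}, $k^3=8$ and $8\nu\le2x$. In the second, $\mu k^3\le x^3/(8\mu^2)\le m/(8n)\le\mu n$. This proves the claim.

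Take $\lfloor n/k^3\rfloor\ge n/(2k^3)$ disjoint copies of $B_{k,\nu}$. They have at most $n\nu k^3/2\le m$ edges, multiplicity at most $\mu$, and weights at most $W$. By Lemma~\ref{lem:block}, their EFX charity is at least $n\nu k/32\ge nx/128$.
\end{proof}

Taking $W$ large and using Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}
For monotone valuations and $n,m,\mu$ as in Theorem~\ref{thm:efxlower}, the largest EFX charity is $\Theta(\min\{m,m^{1/3}(\mu n)^{2/3}\})$. For simple graphs on $n$ vertices it is $\Theta(n^{4/3})$.
\end{corollary}

\begin{remark}
The corollary is unchanged for $\alpha$-EFX with $0<\alpha\le1$, which asks only that $v_u(X_u)\ge\alpha\,v_u(X_w\setminus\{e\})$. In $C_{k,\nu}$, replace the base $2$ by an integer at least $1+1/\alpha$. The endpoint that loses the heaviest oriented edge of a copy then has less than $\alpha$ times its weight. So the other endpoint still receives no edge of weight $0$, and Lemma~\ref{lem:block} goes through.
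\end{remark}

\subsection{Hardness Results}\label{sec:hard}

One might hope to donate much less on instances whose optimum is small. We show that this is intractable, even when the optimum is zero.

A \emph{3CNF-5 formula} has three distinct variables in each clause, and each variable occurs in five clauses. Feige~\cite{Feige} proved that, for some constant $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least an $\varepsilon$-fraction of the clauses. Call the latter formulas \emph{far}. Our reduction blows up the usual conflict graph on literal occurrences (cf.~\cite{FGLSS}).

\begin{theorem}\label{thm:hard}
Given a 3CNF-5 formula with $N$ clauses and an integer $k\ge6$, one can construct, in time polynomial in $N$ and $k$, a simple symmetric instance with $n=Nk^3$ vertices, $m\le7nk^3$ edges and weights at most $2^k$. Its EFX charity is $0$ if the formula is satisfiable, and at least $\varepsilon nk/36$ if the formula is far.
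\end{theorem}

\begin{proof}
Let $T$ be the spanning tree of $C_{k,1}$ formed by the path $3,4,\dots,k-1$ and the edges $\{0,3\}$, $\{1,4\}$, $\{2,5\}$. Change the weights of the edges of $T$ to $2^k$. The result is still a cluster.

For each clause, with literal occurrences $\ell_0,\ell_1,\ell_2$, take $k^2$ copies of this cluster. Label vertex $i$ of each copy by $\ell_{i\bmod3}$. Join two vertices by an edge of weight $0$ whenever their labels are complementary literals. Such vertices belong to different clauses, so the graph is simple. There are at most $6N$ pairs of complementary occurrences, so $m\le Nk^4+6Nk^6\le7nk^3$.

\textbf{Satisfiable formulas.} Fix a satisfying assignment and choose a true occurrence $\ell_j$ in each clause. In each cluster of that clause, root $T$ at the leaf $j$, and call its neighbor $j+3$ \emph{special}. The special vertices lie in distinct clusters and have true labels, so no two are adjacent.

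Give each non-root vertex the edge to its parent. Give each root all its remaining edges. Give every other edge to a non-special endpoint.

A non-root vertex has value at least $2^k$. It envies nobody, since the graph is simple and all weights are at most $2^k$. A root receives all its edges of positive weight except the one to its special neighbor, and that neighbor holds a single edge. So we have a complete EFX orientation.

\textbf{Far formulas.} Fix a partial EFX orientation. Call a clause active if at least half of its clusters are active. By Lemma~\ref{lem:cluster}, an active clause has an occurrence that labels at least $k^2/6$ envied vertices. Select one such occurrence in each active clause.

An inactive clause accounts for at least $\frac{k^2}2\binom k2\ge k^4/8$ donated edges. By Observation~\ref{obs:zero}, two complementary selected occurrences account for at least $k^4/36$ donated edges. All these sets of edges are disjoint.

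Discard the inactive clauses, and one clause for each pair of complementary selected occurrences. The remaining clauses can be satisfied simultaneously, so at least $\varepsilon N$ clauses were discarded. Hence at least $\varepsilon Nk^4/36$ edges are donated.
\end{proof}

\begin{corollary}\label{cor:hard}
There is a constant $c>0$ such that, for simple symmetric instances, it is NP-hard to distinguish EFX charity $0$ from each of the following:
\begin{enumerate}
\item EFX charity at least $\max\{c\,m^{1/3}n^{2/3},\,n^{4/3-\delta}\}$, for any fixed $\delta>0$;
\item EFX charity at least $c\,n\log n$, even when all weights are at most $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:hard} we always have $m^{1/3}n^{2/3}\le2nk$. For the first item take $k=N^a$, with $a$ a large constant, so that $nk=n^{(1+4a)/(1+3a)}$. For the second take $k=\max\{6,\lceil\log N\rceil\}$, so that $2^k\le n$ and $\log n=O(k)$.
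\end{proof}

The two items match Theorems~\ref{thm:main} and~\ref{thm:efalgo}, respectively, up to constant factors.

\subsection{Linear Hypergraphs}\label{sec:hyper}

Our definitions apply without change when an edge may contain more than two vertices. A hypergraph is \emph{linear} if any two vertices lie in at most one common edge. Constants in this subsection and in the appendix may depend on $r$.

\begin{theorem}[$\star$]\label{thm:hyper}
Fix $r\ge3$. Let $m\le\binom n2$, and suppose that $d=m/n$ is sufficiently large in terms of $r$. Among instances with monotone valuations on linear hypergraphs with $n$ vertices and at most $m$ edges, each of size between $2$ and $r$, the largest EFX charity is
\[
O\bigl(m^{1-2/r}n^{2/r}\log^{r-1}d\bigr)\qquad\text{and}\qquad\Omega\bigl(m^{1-2/r}n^{2/r}/\log^2d\bigr).
\]
A randomized polynomial-time algorithm attains the upper bound in expectation. The lower bound holds for symmetric additive valuations.
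\end{theorem}

So edges of size three lead to the same exponent as graphs, and the exponent grows from size four onwards. The reason is that a vertex can take an edge without being envied as soon as all other members of the edge hold something at least as good. This condition spreads from the seeds as in hypergraph bootstrap percolation (see~\cite{MN}). If seeds have density $p$, a vertex would wait about $p^{1-r}$ rounds for an edge whose other members are all seeds. The spreading reduces this to about $p^{2-r}$ rounds.

\section{Conclusion}

We determined the worst-case charity of EF and EFX orientations in multigraphs, up to constant factors. In simple graphs, EFX costs $\Theta(n^{4/3})$ edges. This is polynomially more than for unrestricted allocations, but it is a vanishing fraction of a dense graph.

Three questions remain open. When the multiplicity and the weights are unrestricted, the worst-case EFX charity is $\Theta(m)$; what is the exact constant? Theorem~\ref{thm:efupper} is only existential for multigraphs; can its bound be attained in polynomial time, at least for polynomially bounded weights? Finally, it would be interesting to close the logarithmic gap in Theorem~\ref{thm:hyper} and to extend that theorem to hypergraphs with parallel edges.

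\appendix

\section{Proof of Theorem~\ref{thm:hyper}}

\subsection{The Upper Bound}

\textbf{Ordering the edges.} Run round robin: in rounds $t=1,2,\dots$, each vertex $u$ in turn picks a most valuable incident edge $e(u,t)$ that has not been picked, if there is one. In that case $u$ is \emph{present} in round $t$. Picking only orders the edges and does not allocate them. An edge is available in all rounds before the one in which it is picked, so:
\begin{itemize}
\item[(P)] If $w\in e(u,t)$ and $t'<t$, then $w$ is present in round $t'$ and $v_w(e(w,t'))\ge v_w(e(u,t))$.
\end{itemize}

\textbf{The orientation.} Put each vertex in the seed set $R$ independently with probability $p=d^{-1/r}\le1/2$. Define $I_1=R$ and, for $t\ge2$,
\[
I_t=I_{t-1}\cup\{u:\ u\text{ is present in round }t\text{ and }e(u,t)\setminus\{u\}\subseteq I_{t-1}\}.
\]
Each seed receives its first pick, if it has one. For $t\ge2$, give $e(u,t)$ to $u$ if $u\in I_t\setminus I_{t-1}$. If instead $e(u,t)\subseteq I_{t-1}$, give it to a non-seed member, if it has one. Donate all other edges.

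A seed holds at most one edge, so it is not strongly envied. Suppose that a non-seed $x$ holds an edge $e$ picked in round $t$, and let $w\in e\setminus\{x\}$. Then $w\in I_{t-1}$. By~(P), $w$ holds one of its own picks from an earlier round and values it at least as much as $e$. By linearity, $v_w(X_x)=v_w(e)$, so $w$ does not envy $x$. Thus the orientation is EFX.

\textbf{The number of donations.} Let $f(t)$ be the maximum of $\Pr[w\notin I_t]$ over the vertices $w$ present in round $t$, or $0$ if there are none. This function is non-increasing. A donated edge is picked in round $1$, or lies inside $R$, or is picked in some round $t+1$ and has a member outside $I_t$. By~(P), the expected number of donated edges is therefore at most
\begin{equation}\label{eq:hyper}
n+p^2m+rn\sum_{t\ge1}f(t).
\end{equation}

\begin{lemma}\label{lem:spread}
We have $f(T)\le p$ for some $T=O(p^{2-r}\log^{r-1}(1/p))$.
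\end{lemma}

\begin{proof}
For a large constant $C=C(r)$, put
\[
J=\lceil C\ln(1/p)\rceil,\quad\lambda=(p/J)^{r-2},\quad\ell=\lceil4/\lambda\rceil,\quad T=1+J\ell,\quad t_j=T-j\ell.
\]
Note that $4\le\ell\lambda\le5$. By a standard coupling, we may assume that $R$ contains independent sets $R_1,\dots,R_J$, each of which includes every vertex independently with probability $p/J$.

Fix a vertex $w$ present in round $T$. Going backwards in time, we build sets $\{w\}=S_0\subseteq S_1\subseteq\dots\subseteq S_J$, exposing $R_j$ in phase $j$. We maintain:
\begin{itemize}
\item[(Q)] Every vertex of $S_j$ is present in round $t_j$, and if $S_j$ meets $I_{t_j}$, then $w\in I_T$.
\end{itemize}

In phase $j$, consider the edges $e(u,t)$ with $u\in S_{j-1}$ and $t_j<t\le t_{j-1}$. In each, fix a member other than $u$ as its \emph{target}, and call the members other than $u$ and the target its \emph{helpers}. Add private dummy helpers, sampled into $R_j$ at the same rate, so that each edge has exactly $r-2$ helpers. An edge is \emph{live} if all its helpers lie in $R_j$, which has probability $\lambda$. Obtain $S_j$ by adding the targets of the live edges to $S_{j-1}$.

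By~(P), the new vertices are present in round $t_j$. If the target of a live edge $e(u,t)$ lies in $I_{t_j}$, then $u\in I_t\subseteq I_{t_{j-1}}$. So~(Q) is preserved.

Condition on the earlier phases and put $s=|S_{j-1}|$. We define when phase $j$ is \emph{productive}, and show that this has probability at least $1/51$.

\emph{Case 1: $s>\ell/200$.} The phase is productive if $S_{j-1}$ meets $R_j$. By~(Q), this implies $w\in I_T$. Since $r\ge3$, we have $sp/J\ge s\lambda>1/50$. So the probability is at least $1-e^{-1/50}\ge1/51$.

\emph{Case 2: $s\le\ell/200$.} The phase is productive if $|S_j|\ge3s/2$. Fix $u\in S_{j-1}$. By linearity, its $\ell$ picks in this phase have distinct targets and disjoint sets of helpers. At least $0.99\ell$ of them have a target outside $S_{j-1}$. The probability that none of these is live is at most $e^{-3.96}<0.02$.

There are at most $s\ell$ ways to choose a pick of $u$ and a pick of another vertex of $S_{j-1}$ with the same target. Two such edges meet only in that target, so both are live with probability $\lambda^2$. The probability that this happens for some choice is at most $s\ell\lambda^2\le25/200$.

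Hence, with probability at least $0.85$, the vertex $u$ contributes a new target that no other vertex contributes. By Markov's inequality, at least half of the vertices of $S_{j-1}$ do so with probability at least $0.7$. The phase is then productive.

At most $\log_{3/2}\ell$ phases can be productive under Case~2. So if more phases than this are productive, then $w\in I_T$. The number of productive phases stochastically dominates $\mathrm{Bin}(J,1/51)$. By the Chernoff bound, it exceeds $J/102$ except with probability at most $e^{-J/408}$. Since $\log\ell=O(\log J+\log(1/p))$, a sufficiently large $C$ gives both $J/102\ge\log_{3/2}\ell$ and $e^{-J/408}\le p$.
\end{proof}

For a fixed vertex $w$, the sets $e(w,t')\setminus\{w\}$ with $2\le t'\le t$ are disjoint. If one of them lies in $R$, then $w\in I_t$. Hence $f(t)\le(1-p^{r-1})^{t-1}$. Together with Lemma~\ref{lem:spread}, this gives
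\[
\sum_{t\ge1}f(t)\le T+\sum_{t\ge1}\min\bigl\{p,(1-p^{r-1})^{t-1}\bigr\}\le T+O\bigl(p^{2-r}\log(1/p)\bigr),
\]
where we split the last sum at $t=\lceil p^{1-r}\ln(1/p)\rceil$. Since $p^2m=np^{2-r}=m^{1-2/r}n^{2/r}$, the upper bound follows from~\eqref{eq:hyper}.

\subsection{The Lower Bound}

We use a random hypergraph in which small sets span few edges, so that few seeds cannot spread far. This is the usual route to lower bounds for contagious sets; see~\cite{FKR}. Put
\[
K=\lceil\ln d\rceil,\quad a=\Bigl\lfloor\frac{nd^{-1/r}}{K+1}\Bigr\rfloor,\quad s=(K+1)a,\quad\sigma=\frac sn,\quad B=\frac{a^2d}{8n},\quad N=\Bigl\lfloor\frac B{r^2}\Bigr\rfloor.
\]
Since $d\le n/2$ and $d$ is large, we have $a\ge4n/d$ and $d^{-1/r}/2\le\sigma\le d^{-1/r}$. Both $B$ and $N$ are $\Theta(nd^{1-2/r}/\log^2d)$, and $4n\le N\le m/2$.

\textbf{Heavy edges.} Draw $N$ independent uniformly random $r$-subsets of $V$. Using $Ka\ge s/2$, the probability that some set of $s$ vertices contains at least $Ka$ of them is at most
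\[
\binom ns\binom N{Ka}\sigma^{rKa}\le\Bigl[\frac e\sigma\Bigl(\frac{2e^2\sigma^{r-2}N}{n}\Bigr)^{K}\Bigr]^a.
\]
As $\sigma^{r-2}N/n=O(1/\log^2d)$, this is at most $(e^{1-K}/\sigma)^a<1/2$ for large $d$.

The expected number of pairs of draws that share at least two vertices is $O(N^2/n^2)=O(Nd^{-2/r})$, which is at most $N/4$. With probability at least $1/2$ there are at most $N/2$ such pairs. Fix an outcome with both properties, and remove one draw from each such pair. We obtain a linear hypergraph with at least $N/2$ \emph{heavy} edges, in which every set of at most $s$ vertices contains fewer than $Ka$ edges. Give the heavy edges distinct powers of two as symmetric weights.

\textbf{Edges of weight zero.} Partition $V$ into $g=\lceil n/d\rceil\le2n/d$ groups of size at most $\lceil d\rceil$. Join two vertices of the same group by an edge of weight $0$, unless they lie in a common heavy edge. This adds at most $nd/2$ edges. The hypergraph remains linear and has at most $m$ edges.

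By convexity and $a\ge2g$, any $a$ vertices include at least $\frac a2(\frac ag-1)\ge\frac{a^2}{4g}\ge B$ pairs from a common group. Heavy edges cover at most $\binom r2N\le B/2$ pairs in total. So any $a$ vertices span at least $B/2$ edges of weight $0$.

\textbf{The charity.} Fix a partial EFX orientation. If at least $a$ vertices are envied, then at least $B/2$ edges are donated, as in Observation~\ref{obs:zero}. Suppose that fewer than $a$ vertices are envied. If $y$ envies $x$, then EFX forces every edge of $X_x$ to contain $y$. By linearity, each envied vertex therefore holds exactly one edge.

Let $U$ initially be a set of $a$ vertices that contains all envied vertices. Go through the oriented heavy edges in decreasing order of weight, and add the holder of each to $U$. Suppose the holder of $e$ is not envied. Since $e$ outweighs all lighter edges together, every other member of $e$ holds a heavier edge and is already in $U$. So $e\subseteq U$ once $e$ has been processed.

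In particular, each new vertex of $U$ brings a new heavy edge inside $U$. If $|U|$ reached $s$, then $U$ would contain at least $s-a=Ka$ heavy edges, which is impossible. So the final set $U$ has fewer than $s$ vertices and contains fewer than $Ka$ heavy edges. Every oriented heavy edge lies inside $U$ or is held by an envied vertex. Thus fewer than $Ka+a\le n$ heavy edges are oriented, and at least $N/2-n\ge N/4$ are donated.

In both cases the number of donated edges is $\Omega(nd^{1-2/r}/\log^2d)=\Omega(m^{1-2/r}n^{2/r}/\log^2d)$. \qed

\end{document}
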